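\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{indentfirst}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\J}{\mathcal{J}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Probability Bounds for\\
Non-negative Tri-factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we give a short proof of the theorem of Chow, Ito and Zou on the
probability that a random matrix has an accurate $l_1$-regularized non-negative
tri-factorization of inner dimension $p$. We use a single event, on which every
row of the matrix is nearly constant. Its volume is a one-line integral, and it
provides exactly orthonormal factors for every admissible $p$. The resulting
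bound is stronger than the original one and has explicit constants independent of
the size of the matrix. The growth of the original bound in $p$ is controlled by
a ratio test. The truncated and multi-level versions of the theorem are also
derived.
\end{abstract}

\noindent{\footnotesize {\bf Mathematics Subject Classification}:
15A23, 60D05, 65F30.}

\noindent{\footnotesize {\bf Keywords}: Non-negative matrix factorization,
Tri-factorization, Random matrices, Multi-level analysis}

\section{Introduction to the Probability Bounds}\label{sec1}

Non-negative matrix factorization (NMF) represents data by sums of non-negative
components \cite{PT,LS}. The orthogonal tri-factorization $Y\approx U\Sigma V^T$
of \cite{DLPP} is a variant that clusters rows and columns at the same time. Chow,
Ito and Zou \cite{CIZ} studied an $l_1$-regularized form of it and asked how large
the $p\times p$ matrix $\Sigma$ should be. Their main result
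\cite[Theorems 2.5 and 2.6]{CIZ} concerns a random $M\times N$ matrix $Y$. It
bounds from below the probability that the regularized functional has minimum less
than $\delta$, and shows that this bound essentially stops growing once $p$
exceeds a multiple of an explicit number $p_{N,M,\delta}$. For $M=N$ and fixed
$\delta$, that number has order $\sqrt{N/\log N}$. All our references to
\cite{CIZ} are to the arXiv version.

The only earlier proof known to us is the one in \cite{CIZ}. It estimates the
probability that the normalized rows lie in $p$ spherical caps, then the
probability that the centres of the caps are nearly orthogonal, and combines the
two by summing over assignments of rows to caps. The growth of the resulting sum
is analysed by means of a cubic equation, the implicit function theorem and the
Gronwall--Bellman--Bihari inequality.

We shall avoid all of these steps. The matrix $\Sigma$ constructed in \cite{CIZ}
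is diagonal, but the model expressly allows a general one. With this freedom, a
positive matrix of \emph{rank one} has an exactly orthogonal tri-factorization for
every $p\le\min(M,N)$: cut each of its two vectors into $p$ pieces. So it is
enough that all rows of $Y$ lie in one narrow cone around $(1,\dots,1)$, and the
probability of this event already exceeds the required bound.

Two ingredients come from earlier work. The description of orthogonal non-negative
vectors by disjoint supports is standard \cite{DLPP,PGAG}, and is used for the
left factor in \cite{CIZ}. Replacing the vectors in a narrow cone by multiples of
its axis is also a step in \cite{CIZ}, and underlies the error bounds of Liu and
Tan \cite{LT}. Our contribution is the observation that one fixed cone suffices
for all $p$, together with the direct estimates below. No result of these papers
is used in the proofs.

Section \ref{sec2} fixes the setting, proves the main theorem and deduces its
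truncated form. Section \ref{sec3}, which is not needed for the main theorem,
treats the multi-level version.

\section{Tri-factorizations of a random matrix with $l_1$ regularization}
\label{sec2}

Write $\|X\|_{F,2}^2=\sum_{i,j}X_{ij}^2$ and $\|X\|_{F,1}=\sum_{i,j}|X_{ij}|$.
Given $Y\in[0,1]^{M\times N}$ and $\alpha,\nu,\gamma\ge0$, consider
\begin{equation}\label{functional}
\begin{split}
\J_p(U,\Sigma,V):={}&\|Y-U\Sigma V^T\|_{F,2}^2+\gamma\|\Sigma\|_{F,1}
 +\nu\|U\|_{F,1}+\nu\|V\|_{F,1}\\
&+\alpha\|U^TU-I\|_{F,1}+\alpha\|V^TV-I\|_{F,1}
\end{split}
\end{equation}
for non-negative matrices $U,\Sigma,V$ of sizes $M\times p$, $p\times p$,
$N\times p$. Let $\J_p^*(Y)$ be its infimum, which is its value at any minimizer.
Put $n=\max(M,N)$ and $m=\min(M,N)$. Since $\J_p^*(Y)=\J_p^*(Y^T)$, we may suppose
that $Y$ has $n$ rows and $m$ columns.

The penalties in \eqref{functional} involve the $p\times p$ Gram matrices, as in
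the proof and in Algorithm~2 of \cite{CIZ}, and we take $p\le m$, as in Lemmas 2.2
and 2.3 there. Both conventions are necessary. If $p>m$, or if $p<M$ and the term
$UU^T-I$ printed in \cite[(2.1)]{CIZ} is read as an $M\times M$ matrix, then one of
the penalized matrices has the eigenvalue $-1$. In that case $\J_p\ge\alpha$, and
no positive probability bound can hold for $\delta\le\alpha$.

Our only assumption on the random matrix $Y$ is that, for some $0<C_1\le1$,
\begin{equation}\label{density}
Y\text{ has a density which is at least }C_1^{MN}\text{ on }[0,1]^{M\times N}.
\end{equation}
This includes the model of \cite{CIZ}, in which the rows, or the columns, are
i.i.d.\ with density greater than $C_1$ on the unit cube. It also includes
independent entries with densities at least $C_1$. We set $\kappa:=C_1^2$.

\subsection{A bound valid for every choice of $p$}

For $0<t\le1$, let $E_t$ be the event that every row of $Y$ belongs to
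\[
\mathcal{C}_t:=\Big\{y\in(0,1]^m:\ \min_j y_j\ge(1-t)\max_j y_j\Big\}.
\]
We first estimate the probability of $E_t$, and then the functional on $E_t$.

\begin{Lemma}\label{volume}
We have $\PP(E_t)\ge(\kappa t)^{(m-1)n}$.
\end{Lemma}

\begin{proof}
For $m=1$ the event is almost sure, so let $m\ge2$. Once the position and the value
$h$ of the largest coordinate of $y\in\mathcal{C}_t$ are fixed, each of the other
coordinates ranges over an interval of length $th$. Thus
\[
|\mathcal{C}_t|=m\int_0^1(th)^{m-1}\,dh=t^{m-1}.
\]
By \eqref{density}, $\PP(E_t)\ge C_1^{mn}t^{(m-1)n}$, and the claim follows from
$m\le2(m-1)$.
\end{proof}

\begin{Lemma}\label{split}
On $E_t$ we have $\J_p^*(Y)\le mn\,(t^2+\gamma+2\nu)$ for all $1\le p\le m$.
\end{Lemma}

\begin{proof}
Let $h\in(0,1]^n$ be the vector of row maxima of $Y$, and let
$\one=(1,\dots,1)^T\in\mathbb{R}^m$. Every entry of $Y-h\one^T$ has modulus at most
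$t$.

Write $h=h^{(1)}+\dots+h^{(p)}$ with non-zero vectors $h^{(k)}$ of disjoint
supports. Put $\xi_k=\|h^{(k)}\|_2$, and let $U$ have the columns $h^{(k)}/\xi_k$.
This matrix has $n$ non-zero entries, all in $(0,1]$, so
\[
h=U\xi,\qquad U^TU=I,\qquad \|U\|_{F,1}\le n,\qquad \|\xi\|_1\le\|h\|_1\le n.
\]
In the same way $\one=V\zeta$ with $V,\zeta\ge0$, $V^TV=I$, $\|V\|_{F,1}\le m$ and
$\|\zeta\|_1\le m$. Take $\Sigma=\xi\zeta^T$. Then $U\Sigma V^T=h\one^T$ and both
orthogonality penalties vanish, whence
\[
\J_p(U,\Sigma,V)\le mn\,t^2+\gamma\,mn+\nu(n+m)\le mn\,(t^2+\gamma+2\nu).
\qedhere
\]
\end{proof}

It remains to compare these estimates with the quantities of \cite{CIZ}. For
$\delta>0$, $K>1$ and a constant $C_3>0$, these are
\begin{gather}
\varepsilon:=\frac{\delta}{Kmn+m^2},\qquad \theta:=C_3\varepsilon,\qquad
q:=p_{N,M,\delta}:=\sqrt{\frac{n}{|\log\theta|}}\,,\label{parameters}\\
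\mu(l):=\frac{l(l-1)}2+MN-|N-M|-1=\frac{l(l-1)}2+(m-1)(n+1),\label{mu}\\
a_l:=\big(l^n-(l-1)^n\big)\,l!\;m\,\theta^{\mu(l)}.\label{terms}
\end{gather}
The value of $C_3$ is left unspecified in \cite{CIZ}. We allow \emph{every}
$C_3>0$, and make the requirement that $\delta$ be small explicit:
\begin{equation}\label{small}
0<\delta\le1,\qquad 16\,C_3\sqrt\delta\le\kappa .
\end{equation}
This condition does not involve $M$, $N$, $p$, $K$ or $\alpha$. For
$C_3=\kappa/16$ it admits all $\delta\in(0,1]$.

\begin{Theorem}\label{main}
Assume \eqref{density}, \eqref{small} and $\gamma+2\nu\le(K-1)\varepsilon$. Then for
all $1\le p\le m$,
\begin{equation}\label{bound}
\PP\big(\J_p^*(Y)<\delta\big)\ \ge\ B:=\big(\kappa\sqrt\varepsilon\,\big)^{(m-1)n}.
\end{equation}
Moreover, the following inequalities hold.
\begin{enumerate}[(i)]
\item If $m\ge2$, then $B\ge m\,z^n\theta^{\mu(z)}$ for all real
$0<z\le\sqrt{mn}$, and in particular for $z=q$.
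\item $B\ge\sum_{l=1}^p a_l$ for all $1\le p\le m$.
\item If $0<\eta<1$ and $K_\eta:=2\log(3/\eta)$, then
$\sum_{l>p}a_l\le\eta\,a_p$ for every integer $p\ge K_\eta\,q$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Take $t=\sqrt\varepsilon$. Lemma \ref{split} gives
$\J_p^*(Y)\le Kmn\varepsilon<\delta$ on $E_t$, so \eqref{bound} follows from
Lemma~\ref{volume}.

From $mn\varepsilon\le\delta$ and \eqref{small} we get $\theta\le1/16$ and
$\sqrt{mn}\,\theta\le C_3\sqrt{\delta\varepsilon}\le\kappa\sqrt\varepsilon$. If
$m\ge2$, then $m\theta^{m-9/8}\le m2^{-m}\le1$, and hence for $0<z\le\sqrt{mn}$,
\begin{equation}\label{compare}
m\,z^n\theta^{(m-1)(n+1)-1/8}
= m\theta^{m-9/8}\,\big(z\theta^{m-1}\big)^n
\le\big(\sqrt{mn}\,\theta\big)^{(m-1)n}\le B.
\end{equation}

(i) Apply \eqref{compare} and $z(z-1)/2\ge-1/8$. The value $z=q$ is allowed because
$|\log\theta|>1$.

(ii) Since $l!\le2^{l(l-1)/2}\le\theta^{-l(l-1)/2}$, telescoping gives
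$\sum_{l\le p}a_l\le m\,p^n\theta^{(m-1)(n+1)}$. For $m\ge2$ this is at most $B$ by
\eqref{compare}. For $m=1$ it equals $1=B$.

(iii) Put $\lambda=|\log\theta|\ge4\log2$, so that $n=\lambda q^2$, and let
$l\ge K_\eta q$. Then $l\ge2q$, which gives $n/l\le\lambda l/4$. Also
$\lambda l\ge K_\eta\sqrt{\lambda n}\ge K_\eta$. In the product
$l^n-(l-1)^n=l^n\big(1-(1-1/l)^n\big)$ the second factor decreases with $l$.
Therefore
\[
\frac{a_{l+1}}{a_l}\le\Big(1+\frac1l\Big)^n(l+1)\,\theta^l
\le e^{n/l}\,2^l\,e^{-\lambda l}\le e^{-\lambda l/2}\le\frac\eta3 .
\]
Summing a geometric series completes the proof.
\end{proof}

Inequality \eqref{bound} with (i) gives Theorem 2.5 of \cite{CIZ}, and with (ii) it
gives the bound of Theorem 2.6:
\[
\PP\Big(\min_p\J_p^*(Y)<\delta\Big)\ge m\,q^n(C_3\varepsilon)^{\mu(q)},\qquad
\PP\big(\J_p^*(Y)<\delta\big)\ge\sum_{l=1}^p a_l .
\]
The growth assertion of Theorem 2.6 is that $a_{p+1}/a_p\le\eta$ for $p>K_\eta q$,
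and this is contained in (iii). The case $m=1$ has to be excluded from the first
bound, since its right-hand side is then $q^ne^{n/(2q)-n/2}$, which tends to
infinity as $\delta\to0$. The bounds also hold if $Y$ is first divided by its
largest entry, as is done in \cite{CIZ}, because on $E_t$ this operation keeps the
rows in $\mathcal{C}_t$.

We remark that the exponent of $\varepsilon$ in $B$ is $(m-1)n/2$, while the
smallest exponent in $\sum_l a_l$ is $(m-1)(n+1)$. Also, $B$ does not depend on $p$.
The scale $q$ thus describes where the sum $\sum_l a_l$ levels off; the theorem
does not assert that the probability itself levels off there.

\subsection{Truncation of the generalized singular matrix}

From now on we suppose, as in \cite{CIZ}, that a minimizer
$[\tilde U_p,\tilde\Sigma_p,\tilde V_p]$ of \eqref{functional} has been selected.
One exists, for instance, whenever $\gamma,\nu>0$. For an integer $\tilde p\le p^2$,
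let $\tilde\Sigma_{p,\tilde p}$ be obtained by keeping the $\tilde p$ largest entries
of $\tilde\Sigma_p$ and setting the others to zero. The range considered in
\cite[Corollary 2.7]{CIZ} is $\tilde p>e^{-L\varepsilon}p^2$ with $L>0$. In this
range
\begin{equation}\label{drop}
0\le p^2-\tilde p<(1-e^{-L\varepsilon})\,p^2\le L\varepsilon p^2,
\end{equation}
so no entry is discarded if $L\varepsilon p^2\le1$. That corollary follows at once.

\begin{Corollary}
Let $C,L>0$, and replace $\varepsilon$ in \eqref{parameters} by
$\delta/((K+CL)mn+m^2)$. Assume \eqref{density}, \eqref{small}, $\delta\le C$ and
$\gamma+2\nu\le(K-1)\varepsilon$. Then (i)--(iii) hold, and for $1\le p\le m$ and
$e^{-L\varepsilon}p^2<\tilde p\le p^2$,
\[
\PP\big(\J_p(\tilde U_p,\tilde\Sigma_{p,\tilde p},\tilde V_p)<\delta\big)\ge B .
\]
\end{Corollary}

\begin{proof}
Here $L\varepsilon p^2\le\delta/C\le1$, so $\tilde p=p^2$ by \eqref{drop}. Apply
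Theorem \ref{main} with $K+CL$ in place of $K$.
\end{proof}

\section{The multi-level version of the bounds}\label{sec3}

At level $s$ with scaling parameter $r$, let the integer $b=r^s$ divide $m$ and $n$.
Put $m_s=m/b$ and $n_s=n/b$, and assume $m_s\ge2$. Divide $Y$ into $b\times b$
blocks $Y_{IJ}$, and let $\iota_s(Y)$ be the $n_s\times m_s$ matrix of their means.
The approximation $\mathcal{I}_{s,p,\tilde p}(Y)$ of \cite{CIZ} is obtained by
forming $X=\tilde U_p\tilde\Sigma_{p,\tilde p}\tilde V_p^T$ for the data
$\iota_s(Y)$ and repeating each entry of $X$ over its block. For a block $Z$, we
write $\bar Z$ for its mean and $\|\nabla Z\|_{F,2}^2$ for the sum of the squared
differences of its horizontally or vertically adjacent entries.

The block means need not satisfy \eqref{density}, so Lemma \ref{volume} needs a
substitute. Let $v$ be the volume of
\[
G:=\Big\{Z\in(0,1]^{b\times b}:\ \bar Z\ge\tfrac12,\quad
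\sum_{i,j}(Z_{ij}-\bar Z)^2\le\|\nabla Z\|_{F,2}^2\Big\}.
\]
Then $v>0$. Indeed, $G=[1/2,1]$ if $b=1$. If $b\ge2$, the checkerboard with entries
$0.6$ and $0.8$ is an interior point of $G$, since $0.01\,b^2<0.08\,b(b-1)$. We set
$\kappa_s:=(C_1^{b^2}v)^2/2$, which depends only on $C_1$ and $b$.

\begin{Theorem}\label{multi}
Assume \eqref{density}, and let $K>1$ and $L,C_3>0$. Let $\varepsilon>0$ be so small
that $L\varepsilon m_s^2\le1$ and that \eqref{small} holds with
$\delta_s:=(Km_sn_s+m_s^2)\varepsilon$ and $\kappa_s$ in place of $\delta$ and
$\kappa$. If $\gamma+2\nu\le(K-1)\varepsilon$, $1\le p\le m_s$ and
$e^{-L\varepsilon}p^2<\tilde p\le p^2$, then
\begin{equation}\label{error}
\|Y-\mathcal{I}_{s,p,\tilde p}(Y)\|_{F,2}^2
\le KMN\varepsilon+\sum_{I,J}\|\nabla Y_{IJ}\|_{F,2}^2
\end{equation}
with probability at least $B_s:=(\kappa_s\sqrt\varepsilon\,)^{(m_s-1)n_s}$. Moreover,
(i)--(iii) of Theorem \ref{main} hold with $B_s$ in place of $B$ and with the
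dimensions $m_s,n_s$ in place of $m,n$.
\end{Theorem}

\begin{proof}
Let $t=\sqrt\varepsilon$ and $k=\lceil1/t\rceil\le2/t$. Partition $[1/2,1]$ into $k$
intervals of length at most $t/2$, and let $v_i$ be the volume of the set of $Z\in G$
whose mean lies in the $i$-th interval. Consider the event that all blocks of $Y$
lie in $G$ and that, within each row of blocks, all means lie in the same interval.
By convexity, $\sum_i v_i^{m_s}\ge k(v/k)^{m_s}\ge v^{m_s}(t/2)^{m_s-1}$. The
probability of the event is therefore at least
\[
C_1^{mn}\Big(\sum_i v_i^{m_s}\Big)^{n_s}
\ge\Big((C_1^{b^2}v)^{m_s}(t/2)^{m_s-1}\Big)^{n_s}\ge B_s .
\]

On this event the entries in any row of $\iota_s(Y)$ are at least $1/2$ and differ by
at most $t/2$, so the row lies in the set $\mathcal{C}_t$ of dimension $m_s$. By
\eqref{drop} we have $\tilde p=p^2$, and Lemma \ref{split} yields
$\|\iota_s(Y)-X\|_{F,2}^2\le Km_sn_s\varepsilon$. Now \eqref{error} follows from the
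definition of $G$ and the orthogonal decomposition
\[
\|Y-\mathcal{I}_{s,p,\tilde p}(Y)\|_{F,2}^2
=b^2\|\iota_s(Y)-X\|_{F,2}^2
+\sum_{I,J}\sum_{i,j}\big((Y_{IJ})_{ij}-\bar Y_{IJ}\big)^2 .
\]
Finally, the proofs of (i)--(iii) used only \eqref{parameters}--\eqref{small} and
$\kappa\le1$, so they apply to $m_s,n_s,\delta_s,\kappa_s$.
\end{proof}

To recover \cite[Theorem 3.1]{CIZ}, take
$\varepsilon=\delta/((K+CL+K_0)MN+m^2)$ with $C,K_0>0$ and $\delta$ small. (The
formula printed there has a further factor $-r^{2s}$, which would make $\varepsilon$
negative; Theorem \ref{multi} allows every sufficiently small positive
$\varepsilon$.) If $\sum_{I,J}\|\nabla Y_{IJ}\|_{F,2}^2<K_0MN\varepsilon$, then the
right-hand side of \eqref{error} is less than $\delta$, which is the last assertion
of that theorem.

\end{document}
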